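\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,square,comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\stab}{\varepsilon_{stab}}

\title{A Short Proof of Time-independent Generalization Bounds for SGLD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the time-independent generalization bounds of Farghly and Rebeschini for stochastic gradient Langevin dynamics (SGLD) with smooth dissipative losses. One Gaussian integral and one moment recursion show that the expected final loss depends exponentially little on early iterates, and a telescoping sum turns this into uniform stability. The proof uses no reflection coupling, It\^o calculus or log-Sobolev inequality, and it covers discrete and continuous time together. It also gives more: after \(t\) steps of size \(\eta\) on \(n\) samples, the error is \(\bigo(\min\{\eta t,1\}/n)\) for every batch size, which is the optimal order. The step-size condition in the original discrete-time statement needs a correction, as we show by an example.
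\end{abstract}

\section{Introduction}

A learning algorithm generalizes when no single training example has much influence on its output \cite{BE,HRS}. An iterative method revisits each example many times, so a bound that survives long training has to show that old visits are forgotten. Stochastic gradient Langevin dynamics (SGLD) \cite{WT} adds Gaussian noise to every gradient step, and this makes forgetting possible without convexity. Even so, the early stability bounds for SGLD grew with the number of iterations \cite{RRT,Mou}.

Farghly and Rebeschini \cite{FR} removed this growth. For smooth dissipative losses, sample size \(n\), batch size \(k\) and learning rate \(\eta\in(0,1)\), their main result (Theorem 4.1 there) bounds the expected generalization error after \(t\) iterations by
\begin{equation}\label{eq:FR}
C_5\min\Big\{\eta t,\frac{(C_4+1)n}{n-k}\Big\}\frac{k}{n\eta^{1/2}}
\qquad\text{and}\qquad
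C_6\min\Big\{\eta t,\frac{(C_4+1)n}{n-k}\Big\}\Big(\frac{k}{n\eta^{1/2}}+\eta^{1/2}\Big),
\end{equation}
in continuous and discrete time respectively. Their Theorem 3.1 is a companion for Lipschitz losses with weight decay. The proofs import contraction theorems for diffusions that rest on reflection couplings and specially built concave distance functions \cite{Eberle,EGZ}. In the dissipative case the resulting distance is only a semimetric, so the argument also needs a weak triangle inequality, continuity and perturbation lemmas, and a comparison with the 2-Wasserstein distance to control the discretization error.

Several other routes have been found since. The closest in outline to ours is that of Zhu et al.\ \cite{Zhu}, who combine geometric ergodicity with the perturbation theory of Markov chains \cite{RS}. They allow non-Gaussian noise, but measure generalization with a Lipschitz surrogate loss, and they assume a two-point form of dissipativity and regularity of the gradient in the data. Futami and Fujisawa \cite{FF} obtain the rate \(n^{-1/2}\) from a Gaussian initialization, using the Fokker--Planck equation, a log-Sobolev inequality and the parametrix method. Dadi and Cevher \cite{DC} obtain information-theoretic bounds, in the dissipative case by proving a uniform log-Sobolev inequality for the iterates. Harel et al.\ \cite{Harel} reach the rate \(n^{-1/2}\) with no appeal to mixing, for processes with a Gibbs-type stationary law. Bounds of order \(n^{-1/2}\) do not recover the first bound in \eqref{eq:FR}, which has order \(n^{-1}\) at fixed \(\eta\) and \(k\).

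\subsection{Our contributions}

We prove both theorems of \cite{FR}, under their assumptions on the loss and the initial law, with the smaller bound \(C\min\{\eta t,1\}/n\). Our constants depend on no parameters beyond those in \cite{FR}, although their numerical values differ. One hypothesis has to change. The discrete-time bound in \eqref{eq:FR} is stated for \(\eta\le 1/(2m)\), where \(m\) is the dissipativity constant, and in that range it can fail. We prove it for \(\eta\le m/M^2\), where \(M\) is the smoothness constant. This contains the range of the moment estimate on which the original proof relies. For larger \(\eta\) we prove it whenever the second moments stay bounded (Remark \ref{rem:step}).

The simplification comes from not asking for a contraction at every step. We freeze the mini-batches and group the steps into blocks whose duration is of order one. Over a block, a change of starting point can be absorbed into the Gaussian noise at a \(\chi^2\) cost that does not depend on the step size. This single estimate does two jobs. For starting points at bounded distance it shows that the two laws overlap, which gives forgetting. For nearby starting points it bounds a gradient, so that a displacement of size \(\eta\) costs \(\eta\) and not \(\eta^{1/2}\). Since nothing depends on the step size, the continuous-time result is a limit of the discrete one, and no discretization error enters the bound.

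The individual devices are known. Absorbing the starting point into the noise is due to Arnaudon, Thalmaier and Wang \cite{ATW}, and our \(\chi^2\) estimate is a non-sharp case of Theorem 3.2 of Altschuler and Chewi \cite{AC}. We pass from overlap to contraction as Hairer and Mattingly \cite{HM} do. De Bortoli and Durmus \cite{DD} prove drift and minorization conditions for Euler schemes and recover diffusions by letting the step vanish, and perturbation bounds for such schemes are obtained by sticky couplings in \cite{sticky}. Smoothing after mixing is a familiar way to get gradient decay for diffusions, and the telescoping sum is standard in weak error analysis and perturbation theory \cite{TT,RS}. What we add is their assembly into a short proof of the sharp stability bound. We prove each of them in the form in which it is used.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
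\toprule
Paper & Main tools & Bound\\
\midrule
Farghly and Rebeschini \cite{FR} & Reflection coupling, semimetric & \(\bigo((\eta t\wedge1)(\eta^{-1/2}/n+\eta^{1/2}))\)\\
Zhu et al.\ \cite{Zhu} & Ergodicity, perturbation theory & \(\bigo(1/n)\) at fixed \(\eta\), surrogate loss\\
Futami and Fujisawa \cite{FF} & Log-Sobolev inequality, parametrix & \(\bigo(((\eta t\wedge1)/n)^{1/2})\)\\[.4em]
\textbf{Present work} & Gaussian integral, moment recursion & \(\bigo((\eta t\wedge1)/n)\)\\
\bottomrule
\end{tabular}
\caption{Time-independent bounds in discrete time for smooth dissipative losses, at fixed batch size.}
\end{table}

\section{Background and notation}\label{sec:background}

\subsection{Stability and generalization}

Let \(f:\R^d\times\Z\to\R\) be a loss, and let \(S=(z_1,\dots,z_n)\) consist of independent samples from a law \(\pi\) under which each \(f(x,\cdot)\) is integrable. For \(B\subset[n]\) write
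\[
F_\pi(x)=\E_{z\sim\pi}f(x,z),\qquad F_S(x,B)=\frac1{|B|}\sum_{i\in B}f(x,z_i),\qquad F_S(x)=F_S(x,[n]).
\]
A randomized algorithm \(\A\) has \emph{generalization error} \(\gen(\A)=F_\pi(\A(S))-F_S(\A(S))\) and \emph{uniform stability}
\[
\stab(\A)=\sup_{S\cong\widehat S}\,\sup_{z\in\Z}\big|\E f(\A(S),z)-\E f(\A(\widehat S),z)\big|,
\]
where \(S\cong\widehat S\) means that the two data sets agree in all entries but one. Exchanging a training point with an independent test point gives the following standard fact.

\begin{proposition}[\cite{HRS}, Theorem 2.2]
We have \(|\E\gen(\A)|\le\stab(\A)\).
\end{proposition}

It therefore suffices to bound \(\stab\). From now on we fix \(z\) and a pair \(S\cong\widehat S\) differing in entry \(i\), and abbreviate \(f=f(\cdot,z)\). Subtracting a constant, we may assume \(f(0)=0\).

\subsection{Stochastic gradient Langevin dynamics}

Let \(B_1,B_2,\dots\) be independent uniform subsets of \([n]\) of size \(k\), where \(1\le k\le n\). Given \(\eta,\beta>0\) and an initial law \(\mu_0\), the discrete-time and continuous-time algorithms are
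\begin{align*}
x_t&=x_{t-1}-\eta\nabla F_S(x_{t-1},B_t)+\sqrt{2\eta/\beta}\,\xi_t, & x_0&\sim\mu_0,\\
dX_t&=-\nabla F_S(X_t,B_{\lceil t/\eta\rceil})\,dt+\sqrt{2/\beta}\,dW_t, & X_0&\sim\mu_0.
\end{align*}
The \(\xi_t\) are independent standard Gaussian vectors and \(W\) is a Brownian motion. The noise, the batches and the initial point are independent. We call any map \(g=\nabla F_S(\cdot,B)\), for any data set and batch, a \emph{drift}. In Section \ref{sec:lip} only, the weight decay term \(\lambda x\) is added to every drift.

For a step \(h\in(0,1)\), put \(s=\sqrt{2h/\beta}\) and
\[
T_gx=x-hg(x),\qquad Q_gu(x)=\E\,u(T_gx+s\xi_1).
\]
A \emph{\(j\)-step kernel} is a product \(P=Q_{g_1}\cdots Q_{g_j}\) with arbitrary deterministic drifts, where \(j\ge0\).

To treat both algorithms at once, fix \(t\) and an integer \(l\ge1\), let \(h=\eta/l\) and \(J=lt\), and use each batch \(l\) times:
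\begin{equation}\label{eq:chain}
y_j=T_{g_j}y_{j-1}+s\xi_j,\qquad y_0\sim\mu_0,\qquad g_j\text{ the drift of }(S,B_{\lceil j/l\rceil}).
\end{equation}
For \(l=1\) we have \(y_J=x_t\). As \(l\to\infty\), we have \(\E f(y_J)\to\E f(X_{\eta t})\) by the usual convergence of Euler's method on a bounded interval (Appendix \ref{app:euler}).

Define \(\widehat g_j\) and \(\widehat y_j\) in the same way from \(\widehat S\), with the same batches, and let \(u_j=Q_{g_{j+1}}\cdots Q_{g_J}f\). Conditionally on the batches, \(\E u_j(\widehat y_j)\) runs from \(\E f(y_J)\) at \(j=0\) to \(\E f(\widehat y_J)\) at \(j=J\). Summing its increments and using \(u_{j-1}=Q_{g_j}u_j\) gives
\begin{equation}\label{eq:telescope}
\E f(y_J)-\E f(\widehat y_J)=\sum_{j=1}^J\E\big[u_j(\widehat y_j+h\Delta_j)-u_j(\widehat y_j)\big],
\end{equation}
where
\[
\Delta_j=(\widehat g_j-g_j)(\widehat y_{j-1})=\delta_j\big(\nabla f(\widehat y_{j-1},\widehat z_i)-\nabla f(\widehat y_{j-1},z_i)\big),
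\qquad \delta_j=\tfrac1k\mathbf 1\{i\in B_{\lceil j/l\rceil}\}.
\]
All we use about the law of the batches is that \(\E\delta_j=1/n\). Since, for \(c>0\),
\begin{equation}\label{eq:sum}
\sum_{j=1}^Jhe^{-ch(J-j)}\le\min\{\eta t,\,1+1/c\},
\end{equation}
our task is to show that the gradient of \(u_j\) decays exponentially in \(h(J-j)\).

\subsection{Overlap, smoothing and contraction}

Write \(|\nabla u|(x)=\limsup_{y\to x}|u(y)-u(x)|/\|y-x\|\). A bound on this slope along a segment is a Lipschitz constant for \(u\) on that segment. For a kernel \(P\), let \(\TV_P(x,y)=\sup_E|P(x,E)-P(y,E)|\).

Suppose that every \(T_g\) is \((1+h\kappa)\)-Lipschitz for some \(\kappa>0\). Set \(N=\lceil1/(h\kappa)\rceil\), and call an \(N\)-step kernel a \emph{block}. Then
\begin{equation}\label{eq:N}
1/\kappa\le hN\le1+1/\kappa,\qquad (1+h\kappa)^j\le e\quad\text{for }j<N.
\end{equation}
In particular, in fewer than \(N\) steps, two chains with the same drifts and noise move apart by a factor of at most \(e\).

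\begin{lemma}[Overlap and smoothing]\label{lem:gauss}
Let \(P\) be a block and \(K\ge4\beta\kappa(1+h\kappa)^2\). For all \(x,y\) and all measurable \(u\) of polynomial growth,
\[
\TV_P(x,y)\le1-\tfrac12e^{-K\|x-y\|^2},\qquad |\nabla Pu|(x)\le\big(K\,P(u^2)(x)\big)^{1/2}.
\]
\end{lemma}

Both inequalities come from one Gaussian integral, computed in Appendix \ref{app:gauss}. The next lemma is the arithmetic behind the argument of \cite{HM}.

\begin{lemma}\label{lem:harris}
Let \(R>0\) and \(\alpha,\gamma\in(0,1)\), and put \(A=4R/\alpha\) and \(\theta=1-\alpha(1-\gamma)/4\). Suppose that \(D\ge0\) and \(\tau\le1\), and that \(\tau\le1-\alpha\) if \(D\le4R\). Then
\[
A\tau+\gamma D+2(1-\gamma)R\le\theta(A+D).
\]
\end{lemma}
\begin{proof}
The left side falls short of \(A+D\) by \(A(1-\tau)+(1-\gamma)(D-2R)\). This is at least \((1-\gamma)D/2\) if \(D>4R\), and at least \(2R\) otherwise. So it is always at least \(\frac12(1-\gamma)\max\{D,4R\}\), while \(A+D\le\frac2\alpha\max\{D,4R\}\).
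\end{proof}

Because \(\theta\ge3/4\), \eqref{eq:N} converts a number of blocks into elapsed time:
\begin{equation}\label{eq:count}
\theta^{\lfloor j/N\rfloor-1}\le2\theta^{j/N}\le2\exp\Big(-\frac{1-\theta}{1+1/\kappa}\,hj\Big).
\end{equation}

\section{The Lipschitz setting with weight decay}\label{sec:lip}

We begin with the case in which the bound is free of the dimension. The drifts are now \(g(x)=\nabla F_S(x,B)+\lambda x\) with \(\lambda>0\), and generalization is still measured with \(f\). Section \ref{sec:diss} does not rely on this section.

\begin{assumption}\label{as:lip}
Every \(f(\cdot,z)\) is \(L\)-Lipschitz, where \(L>0\).
\end{assumption}

\begin{assumption}\label{as:smooth}
Every \(f(\cdot,z)\) is differentiable, with an \(M\)-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:first}
We have \(\int\|x\|\,\mu_0(dx)<\infty\).
\end{assumption}

\begin{theorem}\label{thm:lip}
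Under Assumptions \ref{as:lip}--\ref{as:first} there is \(C=C(M,L,\lambda,\beta)\) such that, for all \(\eta\in(0,1)\), \(1\le k\le n\) and \(t\in\N\),
\[
|\E\gen(X_{\eta t})|\le\stab(X_{\eta t})\le\frac{C\min\{\eta t,1\}}n.
\]
If also \(\eta<1/\lambda\), the same holds for \(x_t\).
\end{theorem}

\begin{remark}
This implies Theorem 3.1 of \cite{FR}. There the minimum is the larger one in \eqref{eq:FR}, and \(1/n\) is replaced by \(k/n\) in continuous time and by \(k/n+(\eta d)^{1/2}\) in discrete time.
\end{remark}

\subsection{Methodology}

Here \(C,c>0\) denote constants that depend only on \(M,L,\lambda,\beta\).

\begin{lemma}\label{lem:lipdecay}
If \(h<\min\{1,1/\lambda\}\), every \(j\)-step kernel \(P\) satisfies \(|\nabla Pf|\le Ce^{-chj}\).
\end{lemma}
\begin{proof}
Take \(R=L/\lambda\), \(\kappa=\max\{M-\lambda,(1+\beta R^2)^{-1}\}\), \(K=4\beta\kappa(1+\kappa)^2\), \(\alpha=\frac12e^{-16KR^2}\) and \(\gamma=(1-h\lambda)^N\le e^{-\lambda/\kappa}\). Let \(A,\theta\) be as in Lemma \ref{lem:harris}, so that \(1-\theta\) is bounded below independently of \(h\). With \(D=\|x-y\|\),
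\[
\|T_gx-T_gy\|\le(1-h\lambda)D+h\min\{MD,2L\}.
\]
Thus \(T_g\) is \((1+h\kappa)\)-Lipschitz. After \(N\) steps, two chains from \(x\) and \(y\) with the same noise are within distance \(e(1+\kappa)D\), and also within distance \(\gamma D+2(1-\gamma)R\).

Define \([u]=\sup_{x,y}|u(x)-u(y)|/(A+\|x-y\|)\), and suppose \([u]\le1\). Then \(v(x)=\inf_y\{u(y)+\|x-y\|\}\) is 1-Lipschitz and \(0\le u-v\le A\). For a block \(P\), apply the distance bounds to \(v\) and Lemma \ref{lem:gauss} to \(u-v\):
\[
|Pu(x)-Pu(y)|\le A\TV_P(x,y)+\gamma D+2(1-\gamma)R,\qquad |\nabla Pu|\le A\sqrt K+e(1+\kappa).
\]
Since \(\TV_P(x,y)\le1-\alpha\) for \(D\le4R\), Lemma \ref{lem:harris} applies. By scaling, every block satisfies \([Pu]\le\theta[u]\) and \(|\nabla Pu|\le C[u]\).

Now let \(P\) have \(j\) steps. If \(j<N\), then \(Pf\) is \(eL\)-Lipschitz, which suffices because \(hj\le1/\kappa\). Otherwise \(P\) is a product of \(\lfloor j/N\rfloor\) blocks followed by fewer than \(N\) steps. Use the gradient bound for the first block and the contraction for the others. This gives \(|\nabla Pf|\le C\theta^{\lfloor j/N\rfloor-1}eL\), and \eqref{eq:count} finishes the proof.
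\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
We have \(\|\Delta_j\|\le2L\delta_j\). By Lemma \ref{lem:lipdecay}, term \(j\) of \eqref{eq:telescope} is at most \(Che^{-ch(J-j)}/n\) in absolute value. Sum using \eqref{eq:sum}, and then take \(l=1\) or let \(l\to\infty\).
\end{proof}

When \(\lambda\ge M\), our choice of \(\kappa\) gives \(KR^2\le16\). The constant is then polynomial in the parameters and their reciprocals, as it is in \cite{FR}.

\section{The dissipative setting}\label{sec:diss}

We turn to the main theorem. There is no weight decay, and the loss grows quadratically.

\begin{assumption}\label{as:diss}
There are \(m>0\) and \(b\ge0\) with \(\langle\nabla f(x,z),x\rangle\ge m\|x\|^2-b\) for all \(x\) and \(z\).
\end{assumption}

\begin{assumption}\label{as:smooth2}
Assumption \ref{as:smooth} holds.
\end{assumption}

\begin{assumption}\label{as:fourth}
We have \(\sigma_4=\int\|x\|^4\,\mu_0(dx)<\infty\).
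\end{assumption}

\begin{theorem}\label{thm:diss}
Under Assumptions \ref{as:diss}--\ref{as:fourth} there is \(C=C(M,m,b,d,\beta,\sigma_4)\) such that, for all \(\eta\in(0,1)\), \(1\le k\le n\) and \(t\in\N\),
\[
|\E\gen(X_{\eta t})|\le\stab(X_{\eta t})\le\frac{C\min\{\eta t,1\}}n.
\]
If also \(\eta\le m/M^2\), the same holds for \(x_t\).
\end{theorem}

Since \(k\eta^{-1/2}>1\) and \((C_4+1)n/(n-k)\ge1\), both bounds in \eqref{eq:FR} follow, with \(C_5=C_6=C\) and any \(C_4\ge0\). The proof gives \(C\le\exp(\bigo(M(\beta b+d)/m))\) up to polynomial factors. The constants in \cite{FR} are likewise exponential in the dimension.

\begin{remark}[The order is optimal]\label{rem:example}
Let \(d=1\), \(x_0=0\) and \(f(x,z)=3x^2-zx\), with \(z\) uniform on \(\{-1,1\}\). The assumptions hold with \(M=6\) and \(m=b=1\). If \(\bar z\) is the sample mean, then \(\gen(x_t)=\bar zx_t\) and \(\E[x_t|S]=(1-6\eta)\E[x_{t-1}|S]+\eta\bar z\). As \(\E\bar z^2=1/n\),
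\[
\E\gen(x_t)=\frac{1-(1-6\eta)^t}{6n}.
\]
For \(\eta\le1/6\) this is at least \(\min\{\eta t,1\}/(12n)\).
\end{remark}

\begin{remark}[The step-size condition]\label{rem:step}
In the same example, \(\eta=1/(2m)=1/2\) gives \(\E\gen(x_t)=(1-(-2)^t)/(6n)\). So the discrete-time bound in \eqref{eq:FR} is false in the range printed in \cite{FR}. The slip is in Lemma B.2 there. A moment estimate of Chau et al.\ \cite{Chau}, quoted for steps up to \(\min\{m/(2M^2),1/m\}\), is used up to \(1/(2m)\) on the ground that this is smaller, whereas \(M\ge m\) gives the opposite inequality. Theorem \ref{thm:diss} covers the quoted range.

Bounded moments are the only thing that can fail for larger steps. If \(m/M^2<\eta<1\) and \(t\ge1\), the second expression in \eqref{eq:FR} is at least \(C_6(m/M^2)^{3/2}\). On the other hand, replacing \(f(x,z)\) by \(f(x,z)-f(0,z)\) leaves \(\E\gen\) unchanged, so \eqref{eq:growth} below gives \(|\E\gen(x_t)|\le C(1+\E\|x_t\|^2)\). Any uniform bound on the second moments therefore yields \eqref{eq:FR} in this range too.
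\end{remark}

\subsection{Methodology}

Here \(C,c>0\) denote constants that depend only on \(M,m,b,d,\beta,\sigma_4\). Dissipativity enters only through the following estimate, which is proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
We have \(m\le M\), and every drift \(g\), including \(\nabla f\), satisfies
\begin{equation}\label{eq:growth}
\|g(x)\|\le M\|x\|+2\sqrt{Mb}.
\end{equation}
Let \(h\le m/M^2\), \(R=(28b+4(d+2)/\beta)/m\) and \(\gamma_j=(1-mh/2)^j\). For any deterministic drifts and any initial law, the chain \(y_j=T_{g_j}y_{j-1}+s\xi_j\) satisfies
\begin{equation}\label{eq:moments}
\E\|y_j\|^2\le\big(\E\|y_j\|^4\big)^{1/2}\le\gamma_j\big(\E\|y_0\|^4\big)^{1/2}+(1-\gamma_j)R.
\end{equation}
\end{lemma}

Gradient decay again comes from letting the first block smooth and the later blocks contract.

\begin{lemma}\label{lem:decay}
If \(h<1\) and \(h\le m/M^2\), every \(j\)-step kernel \(P\) satisfies
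\[
|\nabla Pf|(x)\le Ce^{-chj}(1+\|x\|^2).
\]
\end{lemma}
\begin{proof}
Since \(hM\le1\), Lemma \ref{lem:gauss} holds with \(\kappa=M\) and \(K=16\beta M\). Take \(R\) from Lemma \ref{lem:moments}, \(\alpha=\frac12e^{-8KR}\) and \(\gamma=\gamma_N\le e^{-m/(2M)}\). Let \(A,\theta\) be as in Lemma \ref{lem:harris}, so that \(1-\theta\) is bounded below independently of \(h\). Define
\[
[u]=\sup_{x,y}\frac{|u(x)-u(y)|}{A+\|x\|^2+\|y\|^2}.
\]

\emph{Blocks contract.} Let \(P\) be a block, \([u]\le1\) and \(D=\|x\|^2+\|y\|^2\). Couple \(U\sim P(x,\cdot)\) and \(V\sim P(y,\cdot)\) so that they differ with probability \(\TV_P(x,y)\). By \eqref{eq:moments},
\[
|Pu(x)-Pu(y)|\le\E\big[A\mathbf 1\{U\ne V\}+\|U\|^2+\|V\|^2\big]\le A\TV_P(x,y)+\gamma D+2(1-\gamma)R.
\]
If \(D\le4R\), then \(\|x-y\|^2\le8R\), and Lemma \ref{lem:gauss} gives \(\TV_P(x,y)\le1-\alpha\). By Lemma \ref{lem:harris} and scaling, \([Pu]\le\theta[u]\).

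\emph{The case \(j<N\).} Chains \(x_j,y_j\) started at \(x,y\) with the same noise stay within distance \(er\), where \(r=\|x-y\|\). By \eqref{eq:growth},
\[
|Pf(x)-Pf(y)|\le er\big(M\E\|x_j\|+Mer+2\sqrt{Mb}\big).
\]
Divide by \(r\), let \(y\to x\) and use \eqref{eq:moments}. This proves the claim, because \(hj\le1/M\). The same two estimates give \(|Pf(x)|\le C(1+\|x\|^2)\), and hence \([Pf]\le C\).

\emph{The case \(j\ge N\).} Write \(Pf=P'w\), where \(P'\) is the first block. The function \(w\) is obtained from \(f\) by applying fewer than \(N\) steps and then \(\lfloor j/N\rfloor-1\) blocks. So \([w]\le C\theta^{\lfloor j/N\rfloor-1}\le Ce^{-chj}\) by \eqref{eq:count}. Since \(|w(y)-w(0)|\le[w](A+\|y\|^2)\), Lemma \ref{lem:gauss} applied to \(w-w(0)\), together with \eqref{eq:moments}, gives
\[
|\nabla Pf|(x)\le\sqrt K\,[w]\,(A+\|x\|^2+R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diss}]
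Suppose \(h=\eta/l\le m/M^2\), and put \(Y_j=1+\|\widehat y_{j-1}\|+\|\widehat y_j\|\). By \eqref{eq:growth}, \(\|\Delta_j\|\le C\delta_jY_j\). As \(h\delta_j\le1\), every point of the segment from \(\widehat y_j\) to \(\widehat y_j+h\Delta_j\) has norm at most \(CY_j\). Lemma \ref{lem:decay} therefore gives
\[
|u_j(\widehat y_j+h\Delta_j)-u_j(\widehat y_j)|\le Che^{-ch(J-j)}\,\delta_jY_j^3.
\]
Conditionally on the batches, \(\delta_j\) is constant and \(Y_j^3\) has expectation at most \(C\), by \eqref{eq:moments}. Hence \(\E[\delta_jY_j^3]\le C/n\), and \eqref{eq:telescope} and \eqref{eq:sum} yield
\[
|\E f(y_J)-\E f(\widehat y_J)|\le\frac{C\min\{\eta t,1\}}n.
\]
For the discrete-time algorithm take \(l=1\). For the continuous-time algorithm let \(l\to\infty\), noting that the condition on \(h\) holds for all large \(l\), whatever the value of \(\eta\).
\end{proof}

\section{Conclusion}

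For smooth dissipative losses, SGLD is uniformly stable at the rate \(\min\{\eta t,1\}/n\). The two sources of randomness have separate roles in the proof. The Gaussian noise makes the algorithm forget along every fixed sequence of batches, and the sampling of batches only gives each example an average weight of \(1/n\). This is why the bound remains time-independent for full batches and stays bounded as \(\eta\to0\).

Two limitations of \cite{FR} remain. The constant in the dissipative setting is exponential in the dimension, here through the overlap \(\alpha\), and the argument uses the Gaussian form of the noise.

\appendix

\section{Growth and moment estimates}\label{app:moments}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
A drift \(g\) is an average of gradients \(\nabla f(\cdot,z)\), so it is \(M\)-Lipschitz and satisfies \(\langle g(x),x\rangle\ge m\|x\|^2-b\). If \(g(0)\ne0\), taking \(x=-rg(0)/\|g(0)\|\) gives \(-b\le-r\|g(0)\|+Mr^2\) for all \(r>0\). Thus \(\|g(0)\|\le\inf_{r>0}(Mr+b/r)=2\sqrt{Mb}\), and \eqref{eq:growth} follows. Comparing \eqref{eq:growth} with dissipativity as \(\|x\|\to\infty\) shows that \(m\le M\).

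By \eqref{eq:growth}, \(\|g(x)\|^2\le\frac32M^2\|x\|^2+12Mb\). Since \(hM^2\le m\) and \(hM\le1\),
\[
\|T_gx\|^2\le\|x\|^2-2h(m\|x\|^2-b)+h^2\|g(x)\|^2\le(1-mh/2)\|x\|^2+14bh.
\]
For any vector \(a\) and a standard Gaussian vector \(\xi\),
\[
\E\|a+s\xi\|^4=\|a\|^4+2(d+2)s^2\|a\|^2+d(d+2)s^4\le\big(\|a\|^2+(d+2)s^2\big)^2.
\]
Apply this conditionally on \(y_{j-1}\), with \(a=T_{g_j}y_{j-1}\). As \(14bh+(d+2)s^2=mhR/2\), the triangle inequality in \(L^2\) gives
\[
\big(\E\|y_j\|^4\big)^{1/2}\le(1-mh/2)\big(\E\|y_{j-1}\|^4\big)^{1/2}+mhR/2.
\]
Iterating proves the second inequality in \eqref{eq:moments}. The first is Cauchy--Schwarz.
\end{proof}

\section{The Gaussian estimate}\label{app:gauss}

As in \cite{ATW,AC}, we steer one chain onto another by shifting its noise.

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let \(P=Q_{g_1}\cdots Q_{g_N}\), \(T_j=T_{g_j}\) and \(r=\|x-y\|\). Starting from \(y_0=y\) and \(x_0=x\), define
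\[
y_j=T_jy_{j-1}+s\xi_j,\qquad x_j=T_jx_{j-1}+s(\xi_j+a_j),\qquad sa_j=\frac{T_jy_{j-1}-T_jx_{j-1}}{N-j+1}.
\]
Then \(y_j-x_j=\frac{N-j}{N-j+1}(T_jy_{j-1}-T_jx_{j-1})\), so by induction \(\|y_j-x_j\|\le(1-j/N)(1+h\kappa)^jr\). It follows that \(x_N=y_N\) and \(\|sa_j\|\le(1+h\kappa)^jr/N\). By \eqref{eq:N}, for every value of the noise,
\[
\|a_j\|^2\le\frac{e^2(1+h\kappa)^2\beta r^2}{2hN^2}\le\frac{Kr^2}N.
\]

Put \(\zeta_j=\xi_j+a_j\). The shift \(a_j\) is a function of \(\xi_1,\dots,\xi_{j-1}\), and hence, by induction, of \(\zeta_1,\dots,\zeta_{j-1}\). If \(\phi\) is the standard Gaussian density on \(\R^d\), the sequences \((\xi_j)_{j\le N}\) and \((\zeta_j)_{j\le N}\) therefore have densities
\[
p(\omega)=\prod_{j=1}^N\phi(\omega_j),\qquad q(\omega)=\prod_{j=1}^N\phi\big(\omega_j-a_j(\omega_1,\dots,\omega_{j-1})\big).
\]
We have \(\int\phi(v-a)^2/\phi(v)\,dv=e^{\|a\|^2}\). Integrating out \(\omega_N,\dots,\omega_1\) in this order gives
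\[
\int q^2/p\le e^{Kr^2}.
\]
Let \(\Phi(\omega)\) be the endpoint of the chain started at \(x\) and driven by the noise sequence \(\omega\). Under \(p\) it has law \(P(x,\cdot)\). Under \(q\) it has law \(P(y,\cdot)\), because \(\Phi(\zeta)=x_N=y_N\).

Both claims now follow from Cauchy--Schwarz. First,
\[
1=\Big(\int q\Big)^2\le\int(p\wedge q)\int\frac{q^2}{p\wedge q}\le\int(p\wedge q)\int\Big(\frac{q^2}p+q\Big)\le2e^{Kr^2}\int(p\wedge q),
\]
and \(\TV_P(x,y)\le1-\int(p\wedge q)\). Second, since \(\int(q-p)^2/p=\int q^2/p-1\),
\[
|Pu(y)-Pu(x)|^2=\Big|\int(u\circ\Phi)(q-p)\Big|^2\le\big(e^{Kr^2}-1\big)P(u^2)(x).
\]
Divide by \(r^2\) and let \(y\to x\).
\end{proof}

\section{The continuous-time limit}\label{app:euler}

For completeness we recall why \eqref{eq:chain} converges. Condition on \(B_1,\dots,B_t\), which take finitely many values. Let \(\Lambda>0\) be a Lipschitz constant for the drifts, and take \(p=1\) in Section \ref{sec:lip} and \(p=2\) in Section \ref{sec:diss}. By Gr\"onwall's inequality, \(X\) is bounded in \(L^p\) on \([0,\eta t]\). Its integral equation then gives \(\|X_v-X_{v'}\|_{L^p}\le C'|v-v'|^{1/2}\) on that interval, for some \(C'\) that does not depend on \(l\).

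Choose \(y_0=X_0\) and \(\sqrt h\,\xi_j=W_{jh}-W_{(j-1)h}\). The noise cancels in \(X_{jh}-y_j\), so \(e_j=\|X_{jh}-y_j\|_{L^p}\) satisfies
\[
e_0=0,\qquad e_j\le(1+h\Lambda)e_{j-1}+\Lambda C'h^{3/2}.
\]
Hence \(e_J\le C'e^{\Lambda\eta t}h^{1/2}\to0\) as \(l\to\infty\). In Section \ref{sec:lip} the function \(f\) is Lipschitz, and in Section \ref{sec:diss} it satisfies \(|f(x)-f(y)|\le C(1+\|x\|+\|y\|)\|x-y\|\) by \eqref{eq:growth}. In both cases \(\E f(y_J)\to\E f(X_{\eta t})\). The same argument applies to \(\widehat S\).

\end{document}
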